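# Learning Tree Ensembles from Noisy Labels with Binned Grid Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive models and boosted trees classify by thresholding a sum of unknown functions, each involving few features. We prove that one can compete with the best such classifier in polynomial time, with no assumption on the labels. Suppose the features are independent, with arbitrary unknown marginals, and some ensemble of depth-$d$ trees has error $\mathrm{opt}$. For any fixed $c>0$ and $d$, our algorithm attains error $O(\mathrm{opt}^{1-c})+\varepsilon$. The hidden constant does not depend on the number of trees, features or bins, and no margin is required. The runtime is polynomial in the dimension, the ensemble size and $1/\varepsilon$. The sample size is logarithmic in the number of irrelevant features. The result extends to dependent features with bounded copula density. The proof rests on a general reduction: adaptive statistical queries about a small random grid of feature vectors can be answered from ordinary random examples.

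## 1 Introduction

Oymak, Mahdavi and Chen [1] learn additive models by replacing each feature with its quantile bin and fitting one coefficient per bin. Their aim is to approach the accuracy of boosted trees with a method that has guarantees. Their theorem for binned data concerns least squares, with a planted signal, independent features and a bounded number of bins. Their comparisons with boosted trees, however, are all classification tasks, and real data comes with no planted model. This leaves a basic question: *Can an efficient algorithm classify nearly as well as the best tree ensemble, whatever the labels are?*

We study classifiers $\operatorname{sign} f$, where

$$f(x)=\sum_{|J|\le d} f_J(x_J)\tag{1.1}$$

and the functions $f_J$ are unknown. We say that $f$ has *order $d$*. Order one is the additive model of [1]. Every ensemble of depth-$d$ trees has order $d$.

With $p$ features and $b$ bins, one-hot encoding turns (1.1) into a halfspace in about $(pb)^d$ dimensions. The general method for noisy halfspaces multiplies the optimal error by roughly this dimension [2]. Methods with better guarantees use concentration or anti-concentration properties that fail here. Bins can be rare, leaf values can span exponentially many scales, and large terms can cancel exactly.

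**Contributions.** We answer the question for all product distributions, and for all distributions with bounded density relative to the product of their marginals (Theorems 3.1 and 3.2). To our knowledge, this is the first algorithm for (1.1) with arbitrarily many bins that is polynomial in $1/\varepsilon$ and has a dimension-free error bound, even for $d=1$.

The main idea is to restrict the problem to a random grid on which (1.1) has small dimension, so that losing a power of the dimension is affordable. The training set will typically contain no point of this grid. We show that a learner on the grid can nevertheless be simulated from random examples, even when it is highly adaptive (Theorem 4.1). This reduction does not depend on the model (1.1).

### 1.1 Related work

Polynomial regression attains error $\mathrm{opt}+\varepsilon$ for halfspaces and polynomial thresholds under product distributions [3, 4, 5], but its runtime is exponential in a power of $1/\varepsilon$. Under subexponential hardness of Learning with Errors, this error is unattainable in polynomial time even for Gaussian halfspaces [6].

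Fully polynomial algorithms are known for special marginals and parametric classes:

- Halfspaces under isotropic log-concave distributions can be learned with error $O(\mathrm{opt})+\varepsilon$ [7].
- For halfspaces on the uniform hypercube, [8] obtained $\mathrm{opt}^{\Omega(1)}+\varepsilon$, and [9] improved this to $\widetilde O(\mathrm{opt})+\varepsilon$.
- For polynomial thresholds under the Gaussian distribution, [10] obtained $O(\mathrm{opt}^{1-c})+\varepsilon$.

The closest results are [8, 9, 10]. We obtain the error bound of [10] for every product distribution and for unknown nonlinearities. Those papers also tolerate corrupted features, which we do not treat, and [9] has a smaller error in its setting.

We use several known ideas. Random partitions of the coordinates appear in Peres's noise stability theorem [11], and random subgrids of product spaces appear in [4, 5]. Our learner on one grid combines rescaling [12, 13] with MadaBoost [14], in the statistical query model [15, 16]. Controlling large eigenvalues by powering follows [17], and our density-fitting loop follows [18]. The runtime analysis uses coalescence of random maps, as in [19].

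**Notation.** We write $[b]=\{1,\dots,b\}$ and set $\operatorname{sign}0=1$. The uniform distribution on a product of copies of $[b]$ is $\mu$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the uniform distribution on the domain. For vectors, $|\cdot|$ is the Euclidean norm. Labels lie in $\{-1,0,1\}$, where $0$ marks an example to be ignored, and $\operatorname{err}(h)=\mathbb P(h(X)=-Y)$. We assume $p,b\ge2$ and $\varepsilon<1/2$. Runtimes count real arithmetic operations, with polynomial cost for an eigendecomposition.

## 2 Binned Grid Boosting

The algorithm has three ingredients.

**Feature binning.** As in [1], each feature is replaced by its quantile bin, so $X\in[b]^p$. For $y=\pm1$, define the density

$$w_y(x)=b^p\,\mathbb P(X=x,\,Y=y).$$

**Random grids.** Fix an integer $t$. A *grid* $G=(\pi,Z)$ consists of an assignment $\pi:[p]\to[t]$ of features to blocks and a table $Z\in[b]^{t\times p}$. An *address* $\alpha\in[t]^t$ selects one row of the table for each block. It defines the point

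$$G(\alpha)_j=Z_{\alpha_{\pi(j)},\,j}.$$

If $f$ has order $d$, then so does $\alpha\mapsto f(G(\alpha))$. These restrictions lie in a space of dimension at most $t^{2d}$, regardless of $p$ and $b$.

A *planting* is a triple $\xi=(\pi,Z,\alpha)$. Let $G_\xi[x]$ be the grid obtained from $(\pi,Z)$ by overwriting each entry $Z_{\alpha_{\pi(j)},j}$ with $x_j$. For independent uniform $x$ and $\xi$,

$$(G_\xi[x],\alpha)\text{ is uniform, and }G_\xi[x](\alpha)=x.\tag{2.1}$$

**Local queries.** A *local learner* is a deterministic algorithm that makes $Q$ queries and outputs a classifier on addresses. Its $i$th query has a label $y_i=\pm1$, fixed in advance, and a function $\phi:[t]^t\to[-1,1]$ determined by the earlier answers. The true answer on the grid $G$ is

$$a_i(G)=\mathbb E_\alpha\big[\phi(\alpha)\,w_{y_i}(G(\alpha))\big].\tag{2.2}$$

We use the boosting procedure of Appendix A as the local learner. Appendices C and D specify the remaining steps of Algorithm 1.

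> **Algorithm 1: Binned Grid Boosting**
>
> **Input:** Binned examples, order $d$, sparsity $s$, density bound $\Lambda$, grid size $t$, accuracy $\varepsilon$.
>
> **Initialization:** Selected features $T\leftarrow\emptyset$.
>
> **Repeat** the following run a prescribed number of times:
>
> 1. For each query $i$ of the local learner:
>    - Fit a function $\widetilde w_i(x_T)$ to stand in for $w_{y_i}$ in (2.2).
>    - If a small set of features outside $T$ carries additional signal, add it to $T$ and end the run.
>    - Use $\widetilde w_i$ to define an answer on every grid.
> 2. Draw a planting $\xi=(\pi,Z,\alpha)$. Record the classifier that, given $x$, runs the local learner on $G_\xi[x]$ and evaluates its output at $\alpha$.
>
> **Output:** The recorded classifier with the least validation error.

## 3 Main results

We address two questions:

- How much label noise can be tolerated in polynomial time?
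- How do the sample size and runtime depend on the number of features and bins?

**Assumption 3.1.** The examples are i.i.d., and $\mathbb P(X=x)\le\Lambda b^{-p}$ for all $x$, where $\Lambda\ge1$ is known.

Independent features with exact quantile bins give $\Lambda=1$. The distribution of $X$ is otherwise unknown, and the labels are arbitrary.

### 3.1 Statistical guarantees

**Theorem 3.1.** *There are absolute constants $C_1,C_2$ such that the following holds. Suppose Assumption 3.1 holds. Let $\mathrm{opt}$ be the least error of $\operatorname{sign}f$ over functions $f$ of order $d$ that depend on at most $s$ features. Choose an integer $t\ge C_2(d+\log(\Lambda/\varepsilon))^2$ and set*

$$\ell=\left\lceil C_1\left(d+\frac{\log(\Lambda/\varepsilon)}{\log t}\right)\right\rceil .$$

*Algorithm 1 runs in time $(pbt)^{O(\ell)}$ and uses at most $(sbt)^{O(\ell^2)}\log p$ examples. With probability at least $0.95$, its output satisfies*

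$$\operatorname{err}(h)\le 4\cdot10^4\,t^{4d}\,\mathrm{opt}+\varepsilon .$$

*The classifier $h$ can be evaluated within the same time bound.*

**Proof sketch.** On one grid, the best classifier is a halfspace in $m\le t^{2d}$ dimensions. Our local learner has error $O(m^2)$ times the sum of the label noise and the answer error on that grid, plus a small additive term. By (2.1), the label noise averages to $\mathrm{opt}$ over grids. Theorem 4.1 makes the average answer error negligible. Appendix D gives the full proof. ∎

Taking $t$ to be a small power of $\Lambda/\varepsilon$ makes $\ell$ constant. This gives our main result for real features.

Let $\mathcal F_{d,s,N}$ contain the measurable functions $f:\mathbb R^p\to\mathbb R$ of order $d$ that depend on at most $s$ features and have the following property: every axis-parallel line splits into at most $N$ intervals on which $\operatorname{sign}f$ is constant. This covers:

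- ensembles of depth-$d$ trees with fewer than $N$ distinct splits per feature;
- additive models whose components have at most $N/2$ monotone pieces;
- polynomials of degree $d$, with $N=2d+1$.

**Theorem 3.2.** *Fix $d\ge1$ and $c\in(0,1)$. Suppose the law of $X\in\mathbb R^p$ has density at most $\Lambda$ with respect to the product of its marginals, which are arbitrary and unknown. Let $\mathrm{opt}=\inf_{f\in\mathcal F_{d,s,N}}\operatorname{err}(\operatorname{sign}f)$. There is an algorithm that, with probability at least $0.9$, returns $h$ with*

$$\operatorname{err}(h)\le C_{c,d}\,\Lambda^c\,\mathrm{opt}^{1-c}+\varepsilon .$$

*Up to factors depending only on $c$ and $d$, it takes time $(pN\Lambda/\varepsilon)^{O(d/c)}$ and uses at most $(sN\Lambda/\varepsilon)^{O(d^2/c^2)}\log p$ examples.*

Sparsity is optional, since one may take $s=p$. Theorem 3.1 has three further consequences. In the last two, its confidence is first amplified by repetition and validation.

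- **Polylogarithmic loss.** For fixed $d$, the smallest admissible $t$ gives error $\mathrm{opt}\cdot\operatorname{polylog}(\Lambda/\varepsilon)+\varepsilon$ in quasi-polynomial time.
- **Several classes.** Suppose there are $K$ classes and the benchmark is $\arg\max_i f_i$. Learn each pair of classes to accuracy $\varepsilon/K^2$, giving label $0$ to the other examples. Predict the class that wins all its comparisons, if there is one. The pairwise optimal errors sum to at most $(K-1)\mathrm{opt}$, so the total error is $O(Kt^{4d})\mathrm{opt}+\varepsilon$.
- **Unknown links.** Suppose $Y\in[0,1]$ and $\mathrm{opt}=\inf\mathbb E|Y-\sigma(f(X))|$, over $f$ and all monotone links $\sigma$. Learn the indicators $\mathbb 1[Y>i/K]$ for $i\in[K]$ and average them. Their optimal errors average to at most $\mathrm{opt}+1/K$. With $K=\lceil t^{4d}/\varepsilon\rceil$, the absolute loss is $O(t^{4d}\mathrm{opt}+\varepsilon)$.

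### 3.2 Runtime analysis

Algorithm 1 is recursive. Computing one answer on one grid requires earlier answers on many other grids, so direct evaluation takes time exponential in $Q$.

Most of these calls coincide, however. Passing from one grid to the next overwrites most coordinates with values that were drawn in advance. After $O(1+\log p/\log t)$ steps, the current grid is determined by the most recent steps and $O(\ell)$ surviving coordinates. We draw the randomness so that there are only $t^{O(\ell j)}$ possible sequences of $j$ steps. The whole recursion therefore visits $(pbt)^{O(\ell)}$ distinct grids, and caching gives the stated runtime.

## 4 Connection to membership queries

When the feature distribution is known, membership queries let a learner estimate (2.2) by requesting the labels of grid points. The next theorem shows that random examples suffice for this purpose, for every local learner.

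**Theorem 4.1.** *Let $\ell\ge1$ and $t\ge(1100\ell)^2$ be integers, and put $R=t^\ell$. Suppose Assumption 3.1 holds with $\Lambda\le R$. Consider a local learner with at most $R$ queries, each computable in time $R$.*

*Using $(pbt)^{O(\ell)}$ examples and time, one can construct answers $\widehat a_i(G)$ that are computable on every grid in time $(pbt)^{O(\ell)}$. With probability at least $0.9$, the construction succeeds and*

$$\mathbb E_G\sum_i|\widehat a_i(G)-a_i(G)|\le 1/R .$$

*Here $a_i(G)$ is the true answer to the query asked after receiving $\widehat a_1(G),\dots,\widehat a_{i-1}(G)$.*

The proof is in Appendices B and C.

## 5 Conclusions

Tree ensembles of fixed depth can be learned from arbitrary labels in polynomial time, with error $O(\mathrm{opt}^{1-c})+\varepsilon$, under every product distribution. The exponents in our runtime are large, and we do not propose the algorithm for practical use. Two questions remain.

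- **Smaller error.** Can $\mathrm{opt}^{1-c}$ be replaced by $O(\mathrm{opt})$ in polynomial time when the number of bins is unbounded?
- **Interpretable output.** Our classifier is not itself of the form (1.1). Can the same guarantee be achieved by an additive model or a tree ensemble?

## A Learning on a single grid

**Lemma A.1.** *Let $m\ge2$, and let $\rho$ be a measure of mass at most $\Lambda$ on pairs $(z,y)$ with $z\in\{0,1\}^m\setminus\{0\}$ and $y=\pm1$. There is a deterministic algorithm that adaptively asks for integrals $\int\phi\,d\rho$ with $|\phi|\le1$ and outputs a classifier. The algorithm, its queries and its output take time $\operatorname{poly}(m\Lambda/\varepsilon)$.*

*Suppose all answers are accurate to within $\nu$. Suppose also that some vector $u$, with $\langle u,z\rangle\ne0$ on the support, misclassifies mass $\kappa$. Then the output misclassifies mass at most $\varepsilon+10^4m^2(\kappa+\nu)$. The algorithm needs neither $\kappa$ nor $\nu$.*

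**Proof.** Obtain $\rho_*$ from $\rho$ by replacing each label with $\operatorname{sign}\langle u,z\rangle$. The answers are within $\nu_*=\nu+2\kappa$ of the integrals under $\rho_*$.

The system $y\langle u,z\rangle\ge1$, over the support of $\rho_*$, is feasible. By Cramer's rule it has a solution with entries at most $m!$ in absolute value. Take $u$ to be this solution, so that $|u|^2\le m^{2m}$. Put $\gamma=1/(1000m)$.

*Weak learning.* Let $D$ be a probability distribution on the support of $\rho_*$, and suppose its expectations are available to within $\gamma/m$. We find $h$ with $|h|\le1$ and $\mathbb E_D[yh]\ge\gamma$.

Start from $A=I$, and write $\bar z=Az/|Az|$. Estimate $v=\mathbb E_D[y\bar z]$ and $\Sigma=\mathbb E_D[\bar z\bar z^\top]$ entrywise. The estimates $\widehat v$ and $\widehat\Sigma=\widehat\Sigma^\top$ have error at most $\gamma$ in Euclidean and operator norm respectively.

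If $|\widehat v|\ge2\gamma$, return $h=\langle\widehat v/|\widehat v|,\bar z\rangle$, which has the required correlation. Otherwise, let $P$ project onto the eigenvectors of $\widehat\Sigma$ with eigenvalues at most $19\gamma$. Replace $A$ by $(I+P)A$ and repeat.

To bound the number of repetitions, let $u_A=A^{-\top}u$ and $\bar u=u_A/|u_A|$. Whenever we rescale,

$$\bar u^\top\Sigma\bar u\le\mathbb E_D|\langle\bar u,\bar z\rangle|=\langle\bar u,v\rangle\le3\gamma .$$

Since $\widehat\Sigma+\gamma I\succeq20\gamma(I-P)$, it follows that $|(I-P)\bar u|^2\le1/4$. The update replaces $u_A$ by $(I-P/2)u_A$, so it multiplies $|u_A|^2$ by at most $7/16$. It increases $\mathbb E_D\log|Az|^2$ by at most $3\operatorname{tr}(P\Sigma)\le60m\gamma=0.06$. Hence

$$\log|u_A|^2+\mathbb E_D\log|Az|^2$$

decreases by at least $3/4$. This quantity starts below $3m^2$. It is nonnegative because $|u_A||Az|\ge|\langle u,z\rangle|\ge1$. Thus there are at most $4m^2$ rescalings.

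*Boosting.* Start from $g=0$. In each round, define

$$\varpi(z,y)=\min(1,e^{-yg(z)}),\qquad W=\int\varpi\,d\rho_*,\qquad D=\varpi\rho_*/W .$$

Estimate $\mathbb E_D\phi$ by the ratio of the answers for $\varpi\phi$ and $\varpi$. Run the weak learner and replace $g$ by $g+\gamma h/3$. Stop after $\lceil6\Lambda/(\gamma^2\varepsilon)\rceil+1$ rounds, or earlier if a denominator is nonpositive or the rescaling limit is exceeded.

Let $W_*=\varepsilon+4000m^2\nu_*$. While $W\ge W_*$, each ratio has error at most $4\nu_*/W\le\gamma/m$, so the weak learner succeeds.

Let $L(a)=e^{-a}$ for $a\ge0$ and $L(a)=1-a$ for $a<0$. For $|\delta|\le1$,

$$L(a+\delta)\le L(a)+L'(a)\delta+\tfrac32|L'(a)|\delta^2 .$$

Each round with $W\ge W_*$ therefore decreases $\int L(yg)\,d\rho_*$ by at least $\gamma^2W/6\ge\gamma^2\varepsilon/6$. This integral is nonnegative and is initially at most $\Lambda$. So some iterate has $W<W_*$, and its sign misclassifies $\rho$-mass at most $W_*+\kappa$.

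Finally, query the error of every iterate and return the best. Its error is at most $W_*+\kappa+2\nu\le\varepsilon+10^4m^2(\kappa+\nu)$. ∎

## B Proof of Theorem 4.1: a small dictionary for one query

In this appendix, points and grids use a set $U$ of at most $p_0$ features. Set

$$q=1100\ell,\qquad\lambda=R^{-7},\qquad k_i=2^i-1 .$$

Recall that $R\ge t\ge q^2>10^6$. Let $k=k_r$, where $r\ge1$ is minimal with $t^{k_r}\ge p_0^4$. Then $t^k\le tp_0^8$, so

$$R^k\le(tp_0^8)^\ell.\tag{B.1}$$

### B.1 Random moves forget their input

A *move* $\omega=(\xi,\alpha')$ consists of a planting $\xi=(\pi,Z,\alpha)$ and a second address. It acts on points by $\omega x=G_\xi[x](\alpha')$. Feature $j$ *survives* if $\alpha_{\pi(j)}=\alpha'_{\pi(j)}$. In that case $(\omega x)_j=x_j$. Otherwise $(\omega x)_j$ is an entry of $Z$.

A *word* $\Omega=(\omega_1,\dots,\omega_j)$ acts by $\Omega x=\omega_j\cdots\omega_1x$. Let $J(\Omega)$ be the set of features that survive all its moves. Then $\Omega x$ depends on $x$ only through $x_{J(\Omega)}$.

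**Lemma B.1.** *For a word $\Omega$ of at least $k$ independent uniform moves, $\mathbb P(|J(\Omega)|\ge q)\le R^{-275k}$.*

**Proof.** Fix $q$ features and one move. Reveal the blocks of these features one at a time, together with the two address entries of each block. The $i$th feature falls in a previously revealed block with probability at most $(i-1)/t$. Otherwise it survives with probability $1/t$. So all $q$ survive with probability at most $q!/t^q\le t^{-q/2}$.

Independence of the moves and a union bound over sets of features give probability at most $p_0^qt^{-qk/2}\le t^{-qk/4}=R^{-275k}$. ∎

### B.2 The answer operator

Fix any family of functions $\phi_G:[t]^t\to[-1,1]$, indexed by grids. Define

$$(Bg)(G)=\mathbb E_\alpha[\phi_G(\alpha)g(G(\alpha))],\qquad M=B^*B .$$

Jensen's inequality gives $\|B\|\le1$. Let $\Pi$ be the spectral projection of $M$ onto $[\lambda,1]$. Then

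$$\|Bg\|\le\|\Pi g\|+\sqrt\lambda\,\|g\|.\tag{B.2}$$

For a move $\omega$, define

$$(S_\omega g)(x)=\phi_{G_\xi[x]}(\alpha)\,\phi_{G_\xi[x]}(\alpha')\,g(\omega x).$$

By (2.1),

$$\mathbb E_\omega S_\omega=M,\qquad\mathbb E_\omega\|S_\omega g\|^2\le\|g\|^2.\tag{B.3}$$

For a word, put $S_\Omega=S_{\omega_1}\cdots S_{\omega_j}$. Then $(S_\Omega g)(x)=\Psi_\Omega(x)g(\Omega x)$, where the *multiplier* $\Psi_\Omega=S_\Omega1$ satisfies $|\Psi_\Omega|\le1$.

### B.3 Sampling words with few prefixes

A *bundle* consists of $r$ independent lists. List $i$ contains $\lambda^{-4k_i}$ independent uniform words of length $2^{i-1}$. A *path* is a concatenation of one word from each list, in order. It has length $k$.

If $k_{i-1}<j\le k_i$, then $k_i\le2j$. The number of path prefixes of length $j$ is therefore at most

$$\lambda^{-4(k_1+\dots+k_i)}\le\lambda^{-8k_i}\le R^{112j}.\tag{B.4}$$

This bound does not involve $p_0$, which is what the runtime analysis needs.

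**Lemma B.2.** *Fix $h$ in the range of $\Pi$ with $\|h\|\le1$, and put $H=4b^q\lambda^{-k}$. With probability at least $1/2$ over a bundle, there is a linear combination $\widetilde h$ of the functions*

$$\Psi_\Omega(x)\,\mathbb 1[x_J=v],\qquad\Omega\text{ a path},\quad|J|\le q,\quad v\in[b]^J,\tag{B.5}$$

*whose coefficients have $\ell_1$ norm at most $H$ and which satisfies $\|h-\widetilde h\|\le6\lambda$.*

**Proof.** For a random function $g$, write $\|g\|_*=(\mathbb E\|g\|^2)^{1/2}$. Let $g_i=M^{-k_i}h$, with the inverse taken on the range of $\Pi$. Then

$$g_0=h,\qquad g_{i-1}=M^{2^{i-1}}g_i,\qquad\|g_i\|\le\lambda^{-k_i}.$$

Let $\widehat M_i$ be the average of $S_\Omega$ over list $i$. By (B.3), $\widehat M_ig_i$ is an average of $\lambda^{-4k_i}$ independent unbiased estimates of $g_{i-1}$, each with mean square norm at most $\lambda^{-2k_i}$. Hence $\|g_{i-1}-\widehat M_ig_i\|_*\le\lambda^{k_i}$.

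Now use the identity

$$h-\widehat M_1\cdots\widehat M_rg_r=\sum_{i=1}^r\widehat M_1\cdots\widehat M_{i-1}\,(g_{i-1}-\widehat M_ig_i).$$

By (B.3) and convexity, applying an independent $\widehat M_j$ does not increase $\|\cdot\|_*$. The right side therefore has $\|\cdot\|_*$ at most $\sum_i\lambda^{k_i}\le2\lambda$.

The function $\widehat M_1\cdots\widehat M_rg_r$ is the average of $\Psi_\Omega(x)g_r(\Omega x)$ over all paths. Define $\widetilde h$ by replacing the terms with $|J(\Omega)|\ge q$ by zero. Conditionally on the block assignments and addresses of a path, $\Omega x$ is still uniform. By Lemma B.1, the deleted part has $\|\cdot\|_*$ at most $R^{-275k/2}\lambda^{-k}\le\lambda$. Thus $\|h-\widetilde h\|_*\le3\lambda$.

In each remaining term, expand $g_r(\Omega x)$ in the indicators of the values of $x_{J(\Omega)}$. The coefficients have $\ell_1$ norm at most $b^q\,\mathbb E_x|g_r(\Omega x)|$. So the expected $\ell_1$ norm of the coefficients of $\widetilde h$ is at most $b^q\lambda^{-k}$. By Markov's inequality, each of the two claimed bounds fails with probability at most $1/4$. ∎

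## C Proof of Theorem 4.1: answering adaptive queries

We prove a stronger statement that includes feature selection. For $T\subseteq[p]$, let $w_y^T=\mathbb E_\mu[w_y\mid x_T]$, and define

$$\mathcal E(T)=\sum_{y=\pm1}\|w_y^T\|^2\le\Lambda .$$

Given $T$ and $1\le s\le p$, set

$$p_0=|T|+s,\qquad\zeta=R^{-3},\qquad\theta=\zeta(2sb)^{-q}.$$

The procedure below uses examples only in a subroutine called a *scan*. A scan can be made correct with probability $1-\delta$ at an extra cost factor of $\log(1/\delta)$. We analyze the process in which all scans are correct, and add their failure probabilities at the end.

**Proposition C.1.** *Under the hypotheses of Theorem 4.1, there is a procedure that takes time $(pbt)^{O(\ell)}$ and uses $(p_0bt)^{O(\ell)}\log p$ examples. It aborts, reports a set $J$ of at most $q$ features, or returns answers $\widehat a_i$. Returned answers depend only on the features in $T$ and are computable in time $(pbt)^{O(\ell)}$. Moreover:*

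1. *A reported set satisfies $\mathcal E(T\cup J)\ge\mathcal E(T)+\theta^2/9$.*
2. *Fix $S$ with $|S|\le s$, and let $a_i^U$ denote (2.2) with $w^U_{y_i}$ in place of $w_{y_i}$, where $U=T\cup S$. With probability at least $0.99$, the procedure either reports a set or returns answers with $\|\widehat a_i-a_i^U\|\le7R^{-3}$ for all $i$.*

Theorem 4.1 follows by taking $T=[p]$ and $s=1$. In that case no set can be reported, and $7R^{-2}\le1/R$.

### C.1 The procedure

For each query, draw $10R^7$ groups of $R$ bundles and a list of $R^9$ uniform addresses. All these objects are independent, and there are at most $R^{10}$ bundles in total. The procedure draws only the parts belonging to features in $T$. For the analysis, extend them independently to $U$.

Suppose the first $i-1$ answers have been defined. They determine the $i$th query $\phi_G$ on each grid, and hence the objects $B$, $\Pi$ and $\Psi_\Omega$ of Appendix B. By induction, $\phi_G$ depends only on the features in $T$. So does every multiplier. Write $y=y_i$ and $w=w_y^U$.

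**Scans.** A group of bundles gives a dictionary consisting of the functions (B.5) with $J\subseteq T$. Let $\mathcal K$ be the set of their linear combinations with coefficient $\ell_1$ norm at most $H$. A scan of a linear functional $F$ at level $\tau$ has one of two outcomes:

- It finds $\psi\in\mathcal K$ with $\|\psi\|\le3$ and $F(\psi)\ge\tau$.
- It certifies that $F(\psi)\le2\tau$ for all $\psi\in\mathcal K$ with $\|\psi\|\le2$.

To implement it, estimate $F$ on each dictionary element to within $\tau/(4H)$. Form an empirical Gram matrix, using simulated points from $\mu$, with entrywise error at most $H^{-2}$. Maximize the estimated functional over $\mathcal K$, to accuracy $\tau/4$, subject to an estimated squared norm of at most $5$. This is a convex program. Return its solution if the value is at least $3\tau/2$, and certify otherwise.

**Fitting.** Start from $\widetilde w=0$. Take a fresh group of bundles and scan

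$$F(\psi)=\langle w-\widetilde w,\psi\rangle=\mathbb E[\mathbb 1_{Y=y}\psi(X)]-\mathbb E_\mu[\widetilde w\psi]$$

at level $\zeta$. If the scan finds $\psi$, replace $\widetilde w$ by $\widetilde w+\zeta\psi/9$ and repeat.

Each update decreases $\|w-\widetilde w\|^2$ by at least $\zeta^2/9$. Since $\|w\|^2\le R$, there are at most $9R^7$ updates, and $\|w-\widetilde w\|\le\sqrt R$ throughout.

**Testing other features.** Fix an orthonormal basis $e_0=1,e_1,\dots,e_{b-1}$ of functions on $[b]$. A *probe* is a function $\chi=\prod_{j\in J}e_{v_j}(x_j)$, where all $v_j\ne0$, $J\cap T=\emptyset$ and $1\le|J|\le q$.

Using the last group of bundles from the fitting stage, scan $\psi\mapsto\mathbb E[\mathbb 1_{Y=y}\psi(X)\chi(X)]$ at level $\theta$ for every probe. If a scan finds some $\psi$, report the corresponding $J$ and stop.

In that case $\psi\chi$ depends only on $T\cup J$, has norm at most $3$, and is orthogonal to all functions of $x_T$. Hence $\|w_y^{T\cup J}-w_y^T\|\ge\theta/3$. Pythagoras's theorem gives claim 1.

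**Answering.** If no set is reported, define

$$\widehat a_i(G)=R^{-9}\sum_\beta\phi_G(\beta)\,\widetilde w(G(\beta)),$$

where $\beta$ ranges over the addresses drawn for query $i$.

### C.2 Accuracy

Before each fitting step, let $h$ be the unit vector in the direction of $\Pi(w-\widetilde w)$, or zero if this projection vanishes. It is independent of the fresh group of bundles. With probability at least $1-2^{-R}$, one bundle in the group supplies a function $\widetilde h$ as in Lemma B.2. By a union bound, this holds at all steps of all queries except with probability $10R^82^{-R}$.

Consider the last fitting step of a query for which no set is reported. Expand $\widetilde h$ in the product basis on $S\setminus T$:

$$\widetilde h=\psi_0+\sum_\chi\psi_\chi\,\chi .$$

The multipliers depend only on $x_T$, so the sum runs over probes supported in $S$. There are at most $(2sb)^q$ of them. The basis coefficients of an indicator are at most one in absolute value, so $\psi_0$ and all $\psi_\chi$ lie in $\mathcal K$. By orthogonality, their norms are at most $\|\widetilde h\|\le2$.

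Since $\widetilde w$ is orthogonal to each $\psi_\chi\chi$, the certificates from the scans give

$$\langle w-\widetilde w,\widetilde h\rangle\le2\zeta+2\theta(2sb)^q=4\zeta .$$

Hence $\|\Pi(w-\widetilde w)\|=\langle w-\widetilde w,h\rangle\le4\zeta+6\lambda\sqrt R$. As $a_i^U=Bw$, inequality (B.2) gives

$$\|a_i^U-B\widetilde w\|\le4\zeta+6\lambda\sqrt R+\sqrt{\lambda R}\le6R^{-3}.$$

The addresses of query $i$ are independent of $\phi$ and $\widetilde w$. Therefore

$$\mathbb E\|\widehat a_i-B\widetilde w\|^2\le R^{-9}\|\widetilde w\|^2\le4R^{-8}.$$

By Markov's inequality and a union bound, $\|\widehat a_i-B\widetilde w\|\le R^{-3}$ for all queries except with probability $4/R$. This proves claim 2, apart from the probability of aborting, which we bound next.

### C.3 Runtime and sample size

Computing $\widehat a_i(G)$ requires earlier answers on $G$. To evaluate the multipliers, it also requires earlier answers on the grids

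$$G'=G_{\xi_j}[\omega_{j-1}\cdots\omega_1G(\beta)].$$

Here $\beta$ is an address of query $i$, the word $(\omega_1,\dots,\omega_j)$ is a path prefix from one of its bundles, and $\xi_j$ is the planting of $\omega_j$. Call the map $G\mapsto G'$ a *jump* of index $i$ and length $j$, where $1\le j\le k$. By (B.4), there are at most $R^9R^{10}R^{112j}\le R^{131j}$ jumps of length $j$.

Every grid in the recursion is reached from the initial grid by a *chain* of jumps with strictly decreasing indices. The number of chains of total length $j$ is at most $2^jR^{131j}\le R^{132j}$.

A chain of length $j$ reads a point from its initial grid, applies $j-1$ moves, and plants the result. At each junction, the last planting of one jump and the first address of the next form one of these moves. Since the indices are distinct, the $j-1$ moves are independent and uniform.

Apply Lemma B.1 to all chains with length in $(k,2k]$. Except with probability $2R^{264k}R^{-275k}$, fewer than $q$ features survive each of them. The procedure checks this property on $T$ at the start and aborts if it fails. This failure probability and those in Section C.2 sum to less than $0.01$.

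When the check passes, each chain with length in $(k,2k]$ has at most $b^q$ possible final grids, over all initial grids. Every longer chain ends with such a chain, because each jump has length at most $k$. Counting the shorter chains as well, the recursion from any initial grid visits at most

$$2R^{264k}b^q=(p_0bt)^{O(\ell)}$$

distinct grids, by (B.1). We cache the at most $R$ answers on each of them.

The dictionary size, $H$ and $1/\theta$ are all $(p_0bt)^{O(\ell)}$. So answers and dictionary elements can be evaluated within that time. There are at most $(2pb)^q$ probes, each bounded by $b^{q/2}$. By Hoeffding's inequality, one batch of $(p_0bt)^{O(\ell)}\log p$ fresh examples suffices for all scans that use a given group of bundles. There are at most $10R^8$ groups, and $p_0\le2p$. This gives the stated time and sample bounds. ∎

## D Proof of Theorem 3.1

Let $f$ attain $\mathrm{opt}$, and let $S$ be its set of features. Adding a small positive constant, we may assume that $f$ never vanishes.

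Encode an address $\alpha$ by the vector $z(\alpha)$ of indicators $\mathbb 1[\alpha_I=v]$, over all $I\subseteq[t]$ with $|I|=d$ and all $v\in[t]^I$. Its dimension is $m\le t^{2d}$. On every grid, $f(G(\alpha))$ is a linear function of $z(\alpha)$.

Use the algorithm of Lemma A.1, with accuracy $\varepsilon/16$, as the local learner. Split each of its integrals into two queries, one for each label, and pad the number of queries to a fixed value. For large enough $C_1$, the number $R=t^\ell$ exceeds $\Lambda$, the number and cost of the queries, and $16\cdot10^4m^2/\varepsilon$. For large enough $C_2$, we have $t\ge(1100\ell)^2$. Thus Proposition C.1 applies.

**One run.** Suppose a run returns answers satisfying claim 2 of the proposition, with $U=T\cup S$. For a grid $G$, define

$$\rho_G(\alpha,y)=t^{-t}\,w_y^U(G(\alpha)).$$

This measure has mass at most $\Lambda$. Let $\kappa_G$ be the mass misclassified by $\operatorname{sign}f(G(\cdot))$, and put $\nu_G=\sum_i|\widehat a_i(G)-a_i^U(G)|$. Then $\mathbb E_G\kappa_G=\mathrm{opt}$ and $\mathbb E_G\nu_G\le1/R$.

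Let $h_G$ be the output of the local learner. The recorded classifier is $h_\xi(x)=h_{G_\xi[x]}(\alpha)$, which depends only on $x_T$. By (2.1) and Lemma A.1,

$$\mathbb E_\xi\operatorname{err}(h_\xi)=\mathbb E_G\,\rho_G\{h_G(\alpha)\ne y\}\le\frac{\varepsilon}{16}+10^4m^2\Big(\mathrm{opt}+\frac1R\Big)\le10^4t^{4d}\mathrm{opt}+\frac\varepsilon8 .$$

By Markov's inequality, with probability at least $3/4$ over $\xi$,

$$\operatorname{err}(h_\xi)\le4\cdot10^4t^{4d}\mathrm{opt}+\varepsilon/2.\tag{D.1}$$

So, conditionally on the past, each run either enlarges $T$ or records a classifier satisfying (D.1), with probability at least $1/2$.

**All runs.** By claim 1, $T$ can be enlarged at most $N_0=\lceil9\Lambda/\theta^2\rceil=(sbt)^{O(\ell)}$ times. Perform $100N_0$ runs. With probability at least $0.99$, more than $N_0$ of them have one of the two outcomes above. Hence some recorded classifier satisfies (D.1).

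Validation on $O(\varepsilon^{-2}\log N_0)$ fresh examples loses at most $\varepsilon/2$, with probability at least $0.99$. Choose the confidence of the scans so that all of them are correct with probability at least $0.99$.

Throughout, $p_0\le\min(2p,\,s+qN_0)$. Proposition C.1 now gives time $(pbt)^{O(\ell)}$ and sample size $(sbt)^{O(\ell^2)}\log p$. ∎

## E Proof of Theorem 3.2

**Exact quantile bins.** Break ties in each feature with an independent uniform variable, and let $V_j$ be the resulting population rank of $X_j$. Then $V_j$ is uniform on $(0,1)$, and $X_j=F_j^{-1}(V_j)$ almost surely, where $F_j^{-1}$ is the quantile function. The same randomized map sends the product of the marginals to the uniform distribution. Hence $V$ has density at most $\Lambda$, and the bins $\lceil bV_j\rceil$ satisfy Assumption 3.1.

View $f\in\mathcal F_{d,s,N}$ as a function of $V$. Quantile functions are monotone, so the order and the bound $N$ are preserved. Round the $s$ relevant coordinates to their bin midpoints, one at a time. With the other coordinates fixed, the sign is constant on all but at most $N$ bins. Under the uniform distribution, each rounding therefore changes the sign with probability at most $N/b$. It follows that the optimal error of the binned problem is at most $\mathrm{opt}+\Lambda sN/b$.

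**Choice of parameters.** For each $\eta\in\{1/4,1/8,\dots\}$ with $\eta\ge\varepsilon/16$, apply Theorem 3.1 with accuracy $\eta$ and

$$t=\Big\lceil\max\big\{(\Lambda/\eta)^{c/(4d)},\ C_2(d+\log(\Lambda/\eta))^2\big\}\Big\rceil,\qquad b=\big\lceil4\cdot10^4\,t^{4d}\Lambda sN/\eta\big\rceil .$$

Then $\ell=O(d/c)$ and $t^{4d}=O_{c,d}((\Lambda/\eta)^c)$. The resulting error is at most

$$O_{c,d}\big((\Lambda/\eta)^c\big)\,\mathrm{opt}+2\eta .$$

We may assume $\mathrm{opt}\le1/4$. One value of $\eta$ then lies between $\max(\mathrm{opt},\varepsilon/16)$ and twice this number. It gives error $O_{c,d}(\Lambda^c\mathrm{opt}^{1-c})+\varepsilon/4$. Select among the outputs by validation.

**Empirical quantile bins.** Replace population ranks by ranks within a separate sample of size $O(\delta^{-2}\log p)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, all $p$ rank functions are uniformly accurate to within $\delta$, with probability at least $0.99$. A given feature of a new example is then placed in the wrong bin with probability at most $2b\delta$.

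Let $\bar p=\min(2p,\,s+qN_0)$. The algorithm uses examples only to estimate means of functions that are bounded by $b^q$ and depend on at most $\bar p+q$ features. It needs accuracy $(\bar pbt)^{-O(\ell)}$, and its output depends on at most $\bar p$ features. A sufficiently small $\delta=(\bar pbt)^{-O(\ell)}$ keeps the bias of every estimate below half its tolerance, and changes the final error by at most $\varepsilon/4$. The additional examples fit within the bounds of Theorem 3.1. Substituting the values of $b$, $t$ and $\ell$ completes the proof. ∎
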